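# The Price of Causality for Robust Backup Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter driven by a disturbance estimate must reserve a margin for whatever the past does not reveal about the future. We determine this margin for input-constrained nonlinear systems with Lipschitz dynamics, an exactly measured state, and an additive disturbance that may act in every state direction. The disturbance is a signal with prescribed derivative bounds plus an arbitrary residual of size $\nu$. These data define an explicit, plant-independent function $\Gamma$ of the look-ahead time. The smallest flow bound available to any estimator equals $\Gamma$ up to Grönwall factors and a power of $\log(1/\nu)$, and a finite bank of first-order observers attains it to this accuracy. We then treat all causal controllers. Consider a state from which a controller that knows the future must graze the constraint after time $\tau^\star$, without opposing contacts, and can then reach a robust backup set. Its distance to the causally safe states vanishes with $\nu$ if and only if the derivative bounds are quasi-analytic, and in that case it equals $\Gamma(\tau^\star+o(1))$. The lower bounds are for a realized disturbance within half of the prescribed bounds.

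## I. Introduction

An autonomous system should respect its safety constraints while giving up as little of its operating range as possible. *Control barrier functions (CBFs)* [1] enforce such constraints through forward invariance. When inputs are bounded, the controller must act well before a constraint is reached, so its decision depends on disturbances that have not yet occurred. This paper asks how much of the safe set is necessarily lost for that reason.

Robust CBFs [2] guard against every disturbance of a given magnitude, and observer-based designs [3], [4] guard only against an estimation error. *Backup CBFs* [5] handle input bounds by checking a predicted recovery maneuver. They have been extended to disturbances [6], uncertainty estimators [7], output feedback [8], and unknown constant parameters [9]. These works give sufficient margins. For discrete-time linear systems, Liu and Ozay [10] quantify the benefit of a preview supplied by a sensor.

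Our starting point is the method of van Wijk et al. [7]. It approximates an ideal set, defined by the future disturbance, by freezing the current estimate and tightening the constraints. The tightening disappears for constant disturbances but persists for a slow sinusoid. This leaves open whether a better estimator, or a different controller altogether, could remove it.

The underlying prediction problem has a long history. The Denjoy–Carleman theorem decides when derivative bounds force the past of a signal to determine its future [11], [12], and quantitative versions appear in [13], [14]. Matsaev and Sodin [15] described flat functions in regular non-quasi-analytic classes by the Legendre transform of a Poisson integral. We use the same transform, together with Carleman's Fourier method. Fractional error exponents for analytic extrapolation are given in [16], [17]. A prediction bound alone does not limit safety, however, because feedback can react to a disturbance as it develops.

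In this work, we prove matching necessary and sufficient margins for Lipschitz systems with measured state and a full-dimensional additive disturbance. We first find the optimal flow bound, up to Grönwall and logarithmic factors (Theorems 1 and 2). We then construct a disturbance that is invisible in the past and whose effect is nearly extremal throughout the horizon, whatever input is applied. It forces every causal controller to keep a margin, provided that no opposing contacts with the constraint occur (Theorem 3). A backup filter supplies the converse (Theorem 4). Our main result (Theorem 5) concerns grazing states, quasi-analytic bounds, and a vanishing residual. It shows that the lost distance depends on the plant only through the time of contact, up to a vanishing shift of that time. All lower bounds assume that the realized disturbance uses at most half of its bounds.

Section II fixes the setting, Section III contains the results, and Section IV evaluates them in examples. Section V concludes, and the Appendix proves two analytic lemmas.

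## II. Preliminaries

### A. Backup Control Barrier Functions

Consider
$$
\dot x=f(x)+g(x)u+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}
$$
where $f,g$ are $C^1$, the set $\mathcal U$ is compact and convex, and $x$ is measured. The safe set is $\mathcal C_{\rm S}=\{h\ge0\}$ and the backup set is $\mathcal C_{\rm B}=\{h\ge0,\ h_{\rm b}\ge0\}$. The functions $h,h_{\rm b}$ are $C^1$ and $1$-Lipschitz.

**Assumption 1.** A locally Lipschitz controller $k_{\rm b}:\mathbb R^n\to\mathcal U$ renders $\mathcal C_{\rm B}$ forward invariant for every disturbance considered below. The fields $f+gk_{\rm b}$ and $f+gu$, $u\in\mathcal U$, have a common Lipschitz constant $\mathcal L>0$ on $\mathbb R^n$.

A *maneuver* $k$ is either $k_{\rm b}$ or a measurable input with values in $\mathcal U$. Let $\phi^d_k(\tau,x)$ be the state at time $t+\tau$ when $k$ is started from $x$ at time $t$. For a horizon $T>0$, the ideal set of [6], [7] is
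$$
\mathcal C_{\rm D}(t)=\big\{x:\ h(\phi^d_{k_{\rm b}}(\tau,x))\ge0\ \ \forall\tau\in[0,T],\quad h_{\rm b}(\phi^d_{k_{\rm b}}(T,x))\ge0\big\}.
$$
From this set, $k_{\rm b}$ keeps the state safe forever.

**Lemma 1.** *Let $d'(t+r)=d(t+r)+\dot E(r)$, where $E$ is Lipschitz and $E(0)=0$. For every maneuver $k$,*
$$
\|\phi^{d'}_k(\tau,x)-\phi^d_k(\tau,x)-E(\tau)\|\le\mathcal L\int_0^\tau e^{\mathcal L(\tau-r)}\|E(r)\|\,dr .
$$

*Proof.* The vector $v$ inside the left norm satisfies $v(0)=0$ and $\|\dot v\|\le\mathcal L\|v\|+\mathcal L\|E\|$. Apply Grönwall's inequality. ∎

### B. Disturbances and Causal Safety

**Assumption 2.** The disturbance belongs to the class $\mathcal D_\nu$ of signals $d=s+w$ on $\mathbb R$ with
$$
\|s^{(j)}\|_\infty\le\delta_j\quad(j\ge0),\qquad \|w\|_\infty\le\nu .
$$
Here $\delta_0=\delta_d>0$ and $\delta_1=\delta_v$ are finite, the other bounds may be infinite, and $0\le\nu\le\delta_d$. For some $\omega_0>0$, we have $\delta_j\ge\delta_d\omega_0^j$ for all $j$.

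The last condition excludes only classes in which $s$ must be constant. The bounds used in [7] correspond to $\nu=0$ and $\delta_j=\infty$ for $j\ge2$. We use the same symbol $\mathcal D_\nu$ for scalar signals. The class is convex, symmetric, shift invariant, and weak-$*$ compact in $L^\infty$.

Write $d'\sim_t d$ if $d'\in\mathcal D_\nu$ agrees with $d$ before time $t$. Let $\mathcal V_d(t)$ be the set of states from which some input keeps (1) safe forever under $d$, and define
$$
\mathcal V^\star(t)=\bigcap_{d'\sim_t d}\mathcal V_{d'}(t).
$$
A state is *causally safe* if some causal controller keeps it safe for all $d'\sim_t d$. Every such state lies in $\mathcal V^\star(t)$, regardless of the controller's memory, regularity, or use of a backup set.

## III. Main Results

We first reduce the choice of an estimator to the scalar quantity
$$
G(\tau)=\max\Big\{\int_0^\tau\Delta(r)\,dr:\ \Delta\in\mathcal D_\nu\text{ scalar},\ \Delta=0\text{ on }(-\infty,0)\Big\}.
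$$
This function is $2\delta_d$-Lipschitz. It is nondecreasing because $\Delta$ can be delayed, and $G(\tau)\ge\nu\tau$.

### A. Uncertainty Estimators

Fix $\lambda>0$ and start the following observers at time $t_0$:
$$
y_j=\lambda(x-\zeta_j),\qquad \dot\zeta_j=f(x)+g(x)u+y_0+\dots+y_j,\qquad \zeta_j(t_0)=x(t_0).
$$
The output $y_0$ is the disturbance observer of [3], [7]. Each later observer estimates what its predecessors miss. The transfer function from $d$ to $y_j$ is $\lambda z^j/(z+\lambda)^{j+1}$. Its impulse response is $\kappa_j(r)=\lambda e^{-\lambda r}L_j(\lambda r)$, where $L_j$ is the Laguerre polynomial.

Laguerre networks are classical in prediction [18]. The next proof uses the standard duality argument of optimal recovery [19].

**Lemma 2.** *For every $\varepsilon>0$, there are $N$ and piecewise constant functions $c_j$ such that $\hat d(\tau,t)=\sum_{j<N}c_j(\tau)y_j(t)$ satisfies*
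$$
\Big\|\int_0^\tau\big(d(t+r)-\hat d(r,t)\big)dr\Big\|\le G(\tau)+\varepsilon+\bar e(t) \tag{2}
$$
*for all $d\in\mathcal D_\nu$, $\tau\in[0,T]$, and $t\ge t_0$. The function $\bar e$ is known, continuous, and tends to zero as $t-t_0\to\infty$.*

*Proof.* By taking inner products with unit vectors, it suffices to treat scalar signals. Put $Y_j(d)=\int_0^\infty\kappa_j(r)d(-r)\,dr$. Completeness of the Laguerre polynomials shows that all $Y_j(d)$ vanish exactly when $d$ vanishes on the past.

Let $q$ range over finitely supported real sequences. The expression $\int_0^\tau d-\sum_jq_jY_j(d)$ is affine in each variable and weak-$*$ continuous on the compact convex set $\mathcal D_\nu$. The minimax theorem [20] therefore gives
$$
\inf_q\max_d\Big[\int_0^\tau d-\sum_jq_jY_j(d)\Big]=\max_d\inf_q\Big[\int_0^\tau d-\sum_jq_jY_j(d)\Big]=G(\tau).
$$
By symmetry, the bracket on the left may be replaced by its absolute value.

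Choose $\varepsilon/2$-optimal sequences $q(\tau)$ on a finite grid, with $q(0)=0$, and interpolate linearly. The integral and $G$ are $2\delta_d$-Lipschitz, so a fine grid adds at most $\varepsilon/2$. Set $c_j=\dot q_j$ and shift time to $t$. The unobserved past contributes at most
$$
\bar e(t)=2\delta_d\sum_{j<N}\max_\tau|q_j(\tau)|\int_{t-t_0}^\infty|\kappa_j(r)|\,dr. \qquad ∎
$$

Let $\hat\phi_k(\tau,x)$ be the flow computed with $\hat d(\tau,t)$ in place of $d(t+\tau)$, and set
$$
\delta_{\max}(\tau,t)=e^{\mathcal L\tau}\big(G(\tau)+\varepsilon+\bar e(t)\big).
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every maneuver $k$, state $x$, and $\tau\in[0,T]$,*
$$
\|\phi^d_k(\tau,x)-\hat\phi_k(\tau,x)\|\le\delta_{\max}(\tau,t). \tag{3}
$$
*If $d\in\frac12\mathcal D_\nu$, then $\{\phi^{d'}_k(\tau,x):d'\sim_t d\}$ contains the ball of radius $\frac14e^{-3\mathcal L\tau}G(\tau)$ about $\phi^d_k(\tau,x)$. Hence no causal estimator has a valid flow bound smaller than this radius.*

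*Proof.* Inequality (3) follows from Lemma 1, (2), and the monotonicity of $G$.

For the converse, assume $G(\tau)>0$. Let $D_0(r)=\int_0^r\Delta$, where $\Delta$ attains $G(\tau)$, and let $r^*$ maximize $e^{-3\mathcal Lr}|D_0(r)|$ on $[0,\tau]$. With a suitable sign, $D(r)=\pm\frac12D_0(r-\tau+r^*)$ satisfies
$$
D(\tau)\ge\tfrac12e^{-3\mathcal L\tau}G(\tau),\qquad |D(r)|\le e^{-3\mathcal L(\tau-r)}D(\tau)\quad(r\le\tau).
$$
For $\|a\|\le1$, the signal $d_a=d+a\dot D(\cdot-t)$ satisfies $d_a\sim_t d$. By Lemma 1, the continuous map
$$
A(a)=\big(\phi^{d_a}_k(\tau,x)-\phi^d_k(\tau,x)\big)/D(\tau)
$$
obeys $\|A(a)-a\|\le\frac12$. If $\|v\|\le\frac12$, then $a\mapsto a-A(a)+v$ maps the unit ball into itself. Brouwer's theorem gives a point with $A(a)=v$. ∎

*Remark 1.* With only magnitude and rate bounds, $G(\tau)=\delta_v\tau^2/2$ for $\tau\le\delta_d/\delta_v$. The high-gain limit of the bound in [7, Lemma 5] is then at most $e^{\mathcal L\tau}G(\tau)$. Thus, on that range, the frozen estimate is already optimal up to the factor $4e^{4\mathcal L\tau}$.

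### B. Flow Bounds

To evaluate $G$, define $\ell=\log(\delta_d/\nu)$ and the frequency envelopes
$$
W(\omega)=\inf_{j\ge0}\frac{\delta_j}{|\omega|^j},\qquad M(\omega)=\max\{W(\omega),\nu\}.
$$
Both are even, nonincreasing in $|\omega|$, and equal to $\delta_d$ on $[-\omega_0,\omega_0]$. Set
$$
P(\mu)=\frac2\pi\int_0^\infty\log\frac{\delta_d}{M(\omega)}\,\frac{\mu\,d\omega}{\mu^2+\omega^2},\qquad
\boxed{\ \Gamma(\tau)=\delta_d\,\tau\,\inf_{\mu>0}e^{\mu\tau-P(\mu)}\ } \tag{4}
$$
The function $\Gamma$ is nondecreasing and at most $\delta_d\tau$. The bounds $(\delta_j)$ are *quasi-analytic* if
$$
\int_0^\infty\frac{\log(\delta_d/W(\omega))}{1+\omega^2}\,d\omega=\infty. \tag{Q}
$$

The function $P$ is finite exactly when $\nu>0$ or (Q) fails. In that case, let $\rho$ be the Stieltjes measure of $\log(\delta_d/M)$ on $(0,\infty)$. It is supported in $[\omega_0,\infty)$ and has mass at most $\ell$. Fubini's theorem gives
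$$
P(z)=\frac2\pi\int\arctan\frac z\omega\,d\rho(\omega),\qquad P'(z)=\frac2\pi\int\frac{\omega\,d\rho(\omega)}{\omega^2+z^2}. \tag{5}
$$
These formulas extend $P$ analytically to $\operatorname{Re}z>0$. On the positive axis, $P$ is nondecreasing, concave, and at most $\ell$.

**Lemma 3.** *If $P$ is finite, then for an absolute constant $C$ and all $\mu,\tau>0$,*
$$
G(\tau)\le C\delta_d\,\mu^{-1}(2+P(\mu))^4e^{\mu\tau-P(\mu)}.
$$

*Proof.* See Appendix A. ∎

A lower bound against feedback needs more than one extremal signal for each $\tau$. The next lemma supplies a single signal whose integral is positive, rapidly growing, and nearly extremal on a whole interval.

**Lemma 4.** *There is an absolute constant $b_0$ with the following property. If $P$ is finite, $S>0$, and $b\ge b_0$, then some real $C^1$ function $D$ vanishes on $(-\infty,0]$ and satisfies:*

*(a) $\dot D\in\mathcal D_\nu$. Moreover, let $\theta\in(0,1)$, and let $a$ be an $\mathbb R^n$-valued trigonometric polynomial whose frequencies have magnitude at most $(1-\theta)\omega_0$. Then the derivative of $a(r)D(\theta r)$ lies in $C\mathcal D_\nu$, with $C$ independent of $\nu$.*

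*(b) For $\tau\in(0,S]$ and $r\le\tau$,*
$$|D(r)|\le\tfrac32e^{-(b-1)(\tau-r)/S}D(\tau).$$

*(c) For each $\tau\in(0,S]$, there is a finite $\mu$ with $0<\mu\le(\ell+b)/\tau$ and*
$$D(\tau)\ge\delta_dS(1+S\mu)^{-b}e^{\mu\tau-P(\mu)}.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for every class in Assumption 2 with $\nu>0$ and every $\tau>0$,*
$$
(2+\ell)^{-C}\,\Gamma(\tau)\le G(\tau)\le(2+\ell)^C\,\Gamma(\tau).
$$

*Proof.* Given $\mu>0$, apply Lemma 3 at $\mu'=\max\{\mu,1/\tau\}$. We have $1/\mu'\le\tau$, $P(\mu')\le\ell$, and $\mu'\tau-P(\mu')\le1+\mu\tau-P(\mu)$. Taking the infimum over $\mu$ gives the upper bound. Lemma 4 with $S=\tau$ and $b=b_0$ gives $G(\tau)\ge D(\tau)\ge(1+\ell+b_0)^{-b_0}\Gamma(\tau)$. ∎

From now on, $(\delta_j)$ is fixed and $\nu$ varies.

**Lemma 5.** *Let $0<\tau<\tau'$. If (Q) fails, then $G(\tau)$ and $\Gamma(\tau)$ are bounded away from zero uniformly in $\nu\ge0$. If (Q) holds, then as $\nu\downarrow0$,*
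$$
\Gamma(\tau')\to0,\qquad \Gamma(\tau)=o(\Gamma(\tau')),\qquad G(\tau)=o(\Gamma(\tau')).
$$

*Proof.* Suppose (Q) fails. Both quantities are smallest at $\nu=0$. There $G(\tau)>0$ by Lemma 4. Also $P(\mu)/\mu\to0$ as $\mu\to\infty$ by dominated convergence, so $\Gamma(\tau)>0$.

Suppose (Q) holds. For each fixed $\mu$, monotone convergence gives $P(\mu)\to\infty$, so $\Gamma(\tau')\to0$. From (5) and $\arctan(\mu/\omega)\le\mu/\omega$,
$$
P(\mu)\le\mu(1+\mu^2/\omega_0^2)P'(\mu). \tag{6}
$$
Thus $P'(\mu)\to\infty$ as well. For fixed $\nu$, the function $P'$ decreases to zero. Hence, for small $\nu$, the infimum defining $\Gamma(\tau')$ is attained at a point $\mu_\nu$ with $P'(\mu_\nu)=\tau'$, and $\mu_\nu\to\infty$.

By (6), $P(\mu_\nu)=O(\mu_\nu^3)$. Substituting $\mu_\nu$ into (4) and Lemma 3 bounds both $\Gamma(\tau)/\Gamma(\tau')$ and $G(\tau)/\Gamma(\tau')$ by a polynomial in $\mu_\nu$ times $e^{-(\tau'-\tau)\mu_\nu}$. ∎

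### C. Safety Conditions

Theorem 1 concerns a fixed maneuver. We now allow the input to depend on the disturbance in any way.

Fix $t$, a disturbance $d$, and $x_0\in\mathcal V_d(t)$. Let $\Pi$ be the set of trajectories from $x_0$ under $d$ that remain safe forever. We use a standard compactness fact: safe trajectories whose initial states tend to $x_0$, and whose disturbances tend uniformly to $d$, have a subsequence converging locally uniformly to a member of $\Pi$. This follows from the Arzelà–Ascoli theorem and weak-$*$ compactness of the inputs, since (1) is affine in $u$ and $\mathcal U$ is convex. In particular, $\Pi$ is compact.

**Definition 1** *(Regular State).* The state $x_0$ is *regular up to $S$* if, for each $\tau\in[0,S]$, some vector $a_\tau$ satisfies $\nabla h(p(\tau))a_\tau>0$ for all $p\in\Pi$ with $h(p(\tau))=0$.

This excludes opposing normals at the same instant. If $\nabla h\neq0$ on $\{h=0\}$, it holds whenever $h$ is affine or the safe trajectory is unique up to time $S$.

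**Theorem 3.** *Let $d\in\frac12\mathcal D_0$, let $x_0$ be regular up to $S$, and fix $\eta\in(0,S)$ and $\varrho>0$. There is $c>0$, independent of $\nu$, such that the following holds whenever $P$ is finite. Every $x\in\mathcal V^\star(t)$ with $\|x-x_0\|\le c$ admits an input $u$ for which*
$$
h(\phi^d_u(\tau,x))\ge c\,\Gamma(\tau-\eta),\qquad \eta<\tau\le S. \tag{7}
$$
*On $[0,S]$, this trajectory is safe and lies within $\varrho$ of a member of $\Pi$.*

*Proof.* We add a disturbance that pushes the state outward, take an input that survives it, and then remove the push.

*Step 1: the direction.* Put $\theta=1-\eta/(2S)$. The set $K=\{(\tau,p(\tau)):\tau\in[0,S],\ p\in\Pi\}$ is compact, so each $a_\tau$ also works for contacts at nearby times. A partition of unity gives a continuous $a(\tau)$ with $\nabla h\,a>0$ at every contact in $K$.

Approximate $a$ uniformly by a polynomial in $\tau$, and then replace $\tau$ by $\sin(\kappa\tau)/\kappa$ with $\kappa$ small. After scaling, $a$ satisfies the frequency condition of Lemma 4(a), has $\|a\|\le1$ on $[0,S]$, and retains the strict inequality.

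By compactness, $\max\{h,\nabla h\,a\}\ge2\gamma$ on $K$ for some $\gamma>0$. Reduce $\varrho$ so that, on each ball of radius $\varrho$ about $p(\tau)$,
$$
h\ge\gamma\ \text{ throughout},\qquad\text{or}\qquad \nabla h\,a(\tau)\ge\gamma\ \text{ throughout}. \tag{8}
$$

*Step 2: the disturbance.* Choose $b\ge b_0$ so that $\beta=\theta(b-1)/S$ satisfies $\beta-\mathcal L\ge3\mathcal L/\gamma$. With $D$ from Lemma 4, set
$$
E(r)=\alpha\,a(r)D(\theta r),\qquad d'=d-\dot E(\cdot-t).
$$
For small $\alpha>0$, Lemma 4(a) gives $d'\sim_t d$ and $\|d'-d\|_\infty=O(\alpha)$, uniformly in $\nu$. Since $x\in\mathcal V^\star(t)$, some input $u$ is safe forever under $d'$.

*Step 3: the margin.* Apply this same input under $d$. Lemmas 1 and 4(b) give
$$
\|\phi^d_u(\tau,x)-\phi^{d'}_u(\tau,x)-E(\tau)\|\le\frac{3\mathcal L\,\alpha D(\theta\tau)}{2(\beta-\mathcal L)}\le\frac\gamma2\alpha D(\theta\tau). \tag{9}
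$$
Note that $D(\theta\tau)\le2\delta_dS$. By the compactness fact, we can choose $\alpha$ and $c$, independently of $\nu$, so that both trajectories stay within $\varrho$ of one $p\in\Pi$ on $[0,S]$ and $\alpha D(\theta\tau)\le2$.

In the first case of (8), $h(\phi^d_u(\tau,x))\ge\gamma$. In the second, integrate $\nabla h$ along the segment between the two states, using (9), $\|\nabla h\|\le1$, and $h(\phi^{d'}_u(\tau,x))\ge0$. Both cases yield
$$
h(\phi^d_u(\tau,x))\ge\tfrac\gamma2\alpha D(\theta\tau)\ge0 .
$$
Finally, $\theta\tau\ge\tau-\eta/2$. For $\tau>\eta$, Lemma 4(c) therefore gives
$$
D(\theta\tau)\ge\Gamma(\tau-\eta)\,\inf_{\mu>0}e^{\mu\eta/2}(1+S\mu)^{-b}.
$$
The infimum is positive and independent of $\nu$. Reducing $c$ proves (7). ∎

### D. Robust Safety-Critical Control

For sufficiency, we tighten the predicted flow as in [7]:
$$
H_k(x,t)=\min\Big\{\min_{\tau\in[0,T]}\big[h(\hat\phi_k(\tau,x))-\delta_{\max}(\tau,t)\big],\ \ h_{\rm b}(\hat\phi_k(T,x))-\delta_{\max}(T,t)\Big\}.
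$$
Let $\widehat{\mathcal V}(t)$ consist of the states with $H_k(x,t)\ge0$ for some maneuver $k$. Searching over maneuvers is the principle of predictive safety filters [21]. For the single maneuver $k_{\rm b}$, we use the blending idea of [22]:
$$
u=k_{\rm b}(x)+\operatorname{sat}\!\big(\kappa H_{k_{\rm b}}(x,t)\big)\big(k_{\rm p}(x)-k_{\rm b}(x)\big). \tag{10}
$$
Here $\kappa>0$, the function $\operatorname{sat}$ clips to $[0,1]$, and $k_{\rm p}$ is a locally Lipschitz primary controller with values in $\mathcal U$.

**Theorem 4.** *Under Assumptions 1 and 2:*

*(a) Every state in $\widehat{\mathcal V}(t)$ is causally safe.*

*(b) We have $H_k(x,t)\ge0$ whenever the true flow satisfies $h\ge2\delta_{\max}(\tau,t)$ on $[0,T]$ and $h_{\rm b}\ge2\delta_{\max}(T,t)$ at $T$.*

*(c) Controller (10) takes values in $\mathcal U$ and is locally Lipschitz in the plant and observer states. It keeps (1) safe forever if $x(t_0)\in\mathcal C_{\rm D}(t_0)$.*

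*Proof.* The observer outputs at time $t$ are the same for all $d'\sim_t d$. If $H_k\ge0$, then (3) shows that $k$ is safe on $[0,T]$ and ends in $\mathcal C_{\rm B}$ for all these disturbances. Continuing with $k_{\rm b}$ proves (a). Part (b) also follows from (3).

In (c), the input bound follows from convexity. The regularity follows because $\hat\phi_{k_{\rm b}}$ is Lipschitz in $x$ and the $y_j$. Given $t$, let $t'$ be the last time in $[t_0,t]$ with $H_{k_{\rm b}}\ge0$, or $t_0$ if there is none. Then $x(t')\in\mathcal C_{\rm D}(t')$ and $u=k_{\rm b}$ on $(t',t]$. Hence $x(t)\in\mathcal C_{\rm S}$. ∎

The two sets of conditions meet at states where even full knowledge of the future leaves no margin.

**Definition 2** *(Grazing State).* The state $x_0$ is *grazing with contact time* $\tau^\star\in(0,T)$ if, starting from $x_0$ under $d$:

1. no input keeps $h>0$ on $[0,\tau^\star]$;
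2. $x_0$ is regular up to $\tau^\star$, and every $p\in\Pi$ has $h>0$ on $[0,\tau^\star)$;
3. some input keeps $h>0$ on $[0,T]\setminus\{\tau^\star\}$ and ends with $h_{\rm b}>0$.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Fix $d\in\frac12\mathcal D_0$ and a state $x_0$ that is grazing at time $t$, with contact time $\tau^\star$.*

*(a) If (Q) fails, then $\operatorname{dist}(x_0,\mathcal V^\star(t))$ is bounded away from zero uniformly in $\nu\ge0$.*

*(b) If (Q) holds, choose the observers and their start time, for each $\nu>0$, so that $\varepsilon+\bar e(t)\le G(\tau^\star)$. Then for every $\eta\in(0,\tau^\star)$ and all sufficiently small $\nu>0$,*
$$
\Gamma(\tau^\star-\eta)\ \le\ \operatorname{dist}\big(x_0,\mathcal V^\star(t)\big)\ \le\ \operatorname{dist}\big(x_0,\widehat{\mathcal V}(t)\big)\ \le\ \Gamma(\tau^\star+\eta). \tag{11}
$$
*In particular, the distance from $x_0$ to the causally safe states tends to zero and equals $\Gamma(\tau^\star+o(1))$.*

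*Proof.* Fix $\eta\in(0,\tau^\star)$. By condition 2 and compactness, all members of $\Pi$ have $h\ge2\varrho$ on $[0,\tau^\star-\eta/4]$, for some $\varrho>0$. Apply Theorem 3 with this $\varrho$, with $S=\tau^\star$, and with $\eta/4$ in place of $\eta$. Every $x\in\mathcal V^\star(t)$ with $\|x-x_0\|\le c$ then has an input along which
$$
h\ge\min\{\varrho,\ c\,\Gamma(\tau^\star-\eta/2)\}\quad\text{on }[0,\tau^\star].
$$
Started from $x_0$, the same input produces $h\le0$ somewhere on this interval, by condition 1. The two trajectories differ by at most $e^{\mathcal L\tau^\star}\|x-x_0\|$. Since $\Gamma(\tau^\star-\eta/2)\le\delta_d\tau^\star$, we obtain
$$
\operatorname{dist}(x_0,\mathcal V^\star(t))\ge c'\,\Gamma(\tau^\star-\eta/2),
$$
with $c'>0$ independent of $\nu$. Lemma 5 now gives (a) and the first inequality in (11). The second follows from Theorem 4(a).

For the third, take the input $u$ from condition 3. Its flow is $C^1$ in the initial state, with an invertible sensitivity matrix $\Phi(\tau)$. Regularity makes $\nabla h$ nonzero at the contact, so some unit vector $v$ satisfies $\nabla h\,\Phi(\tau^\star)v>0$ there.

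By continuity, there are $\eta'\in(0,\eta/2]$ and $c_1>0$ such that, for all small $r>0$, the trajectory from $x_0+rv$ satisfies $h\ge c_1r$ when $|\tau-\tau^\star|\le\eta'$. It also satisfies $h\ge c_1$ elsewhere on $[0,T]$, and $h_{\rm b}\ge c_1$ at $T$. Choose
$$
r=4e^{\mathcal LT}G(\tau^\star+\eta/2)/c_1 .
$$
Then $c_1r\ge2\delta_{\max}(\tau,t)$ for $|\tau-\tau^\star|\le\eta'$. Moreover, $\delta_{\max}\le2e^{\mathcal LT}G(T)$ on $[0,T]$. By Lemma 5, both $G(T)$ and $r$ tend to zero, so Theorem 4(b) gives $x_0+rv\in\widehat{\mathcal V}(t)$ for small $\nu$. The same lemma gives $r=o(\Gamma(\tau^\star+\eta))$. ∎

## IV. Examples

We evaluate the margin in closed form and then apply it to the two plants studied in [7].

**Example 1** *(Finite and Gevrey Smoothness).* If only finitely many $\delta_j$ are finite, then $\log(\delta_d/W)=O(\log\omega)$. If $\delta_j=\delta_d(j!)^\alpha R^{-j}$ with $\alpha>1$, then $\log(\delta_d/W)=O(\omega^{1/\alpha})$. In both cases (Q) fails. A neighborhood of each grazing state is lost even when $\nu=0$.

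**Example 2** *(Analytic Disturbances).* Let $\delta_j=\delta_dj!R^{-j}$. Stirling's formula gives $\log(\delta_d/M)=\min\{\ell,R|\omega|\}+O(\log\ell)$, uniformly in $\omega$. For the main term,
$$
P'(\mu)=\frac R\pi\log\Big(1+\frac{\ell^2}{R^2\mu^2}\Big),\qquad P(\mu)-\mu P'(\mu)=\frac{2\ell}\pi\arctan\frac{R\mu}\ell .
$$
Solving $P'(\mu)=\tau$ shows that the lost distance is
$$
\nu^{\frac2\pi\arcsin\left(e^{-\pi\tau^\star/(2R)}\right)+o(1)}.
$$
The exponential decay of the exponent agrees with that known for analytic continuation along a strip [17].

**Example 3** *(Band-Limited Disturbances).* Let $\delta_j=\delta_d\Omega^j$. Then $P(\mu)=\frac{2\ell}\pi\arctan(\mu/\Omega)$, and the minimizer in (4) is asymptotic to $\sqrt{2\ell\Omega/(\pi\tau)}$. The lost distance is
$$
\nu\exp\Big((1+o(1))\sqrt{\tfrac8\pi\,\Omega\tau^\star\log(\delta_d/\nu)}\Big).
$$

This class also has a simple, suboptimal predictor, given by $c_j(\tau)=L_j(-\lambda\tau)$ with $\lambda>\Omega$. For $N=1$ it is the frozen estimate of [7]. In steady state, the contribution of $s$ to $y_j$ is the $j$th Laguerre coefficient of $r\mapsto s(t-r/\lambda)$. By the transfer function, its norm is at most $\delta_d(\Omega/\lambda)^j$. Since $|L_j(z)|\le e^{2\sqrt{j|z|}}$ and $s$ is entire, the Laguerre series represents $s$ in the future as well as the past. Orthonormality gives $\|\kappa_j\|_1\le1$. Therefore, almost everywhere,
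$$
\|d(t+\tau)-\hat d(\tau,t)\|\le\nu+\nu\sum_{j<N}L_j(-\lambda\tau)+\delta_d\sum_{j\ge N}L_j(-\lambda\tau)\Big(\frac\Omega\lambda\Big)^j. \tag{12}
$$
With $\lambda=e\Omega$ and $N=\lceil\ell\rceil$, this is $\nu e^{O(\sqrt\ell)}$.

**Case Study 1.** Consider the double integrator $\dot x=[x_2\ \ u]^\top+d$, with $|u|\le1$, $h=-x_1$, and $\delta_d<\frac12$. Assumption 1 holds with $k_{\rm b}=-1$ and $h_{\rm b}=-x_2-2\delta_d$.

Let the realized disturbance be $[0\ \ d_2]^\top\in\frac12\mathcal D_0$, and suppose that full braking from $x_0$ stops exactly at the wall after time $\tau^\star>0$. Any input that differs from full braking before that time crosses the wall. Thus $x_0$ is grazing for large $T$, and Theorem 5 applies. Under (Q), the backup maneuver itself attains (11).

For a numerical comparison, take $\delta_d=0.08$, $\Omega=0.2$, and $\tau=2$. If only the magnitude and rate bounds are used, no estimator can guarantee an integrated error below $G(2)=0.032$. If the bandwidth is used, integrating (12) with $\lambda=2$ gives at most $0.0036+26\nu$ for three observers and $0.00076+61\nu$ for four.

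**Case Study 2.** The planar quadrotor of [7] has globally Lipschitz dynamics for bounded thrust, and its altitude constraint is affine. Every state in $\mathcal V_d(t)$ is therefore regular up to every time. Theorem 3, whose proof does not use the backup controller, applies near all of them. Against the full-dimensional class $\mathcal D_\nu$, the altitude reserve (7) is necessary however thrust and attitude are controlled.

## V. Conclusion

We characterized the margin that an estimator-based safety filter must keep. At grazing states, the gap to a controller that knows the future closes exactly for quasi-analytic disturbance bounds. Its size is then set by the contact time through (4), and it is attained by linear observers and a tightened recovery maneuver.

The lower bounds use disturbances in all state directions, and the upper bounds use exact state measurements. Theorem 5 does not cover opposing contacts, several forced contacts, or boundary trajectories that never touch the constraint. Outside Example 3, we have not bounded the number of observers, and the search over maneuvers may be nonconvex.

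## Appendix

For $z=\mu+i\xi$, the real part of $\frac2\pi\arctan(z/\omega)$ is the Poisson integral of the indicator of $\mathbb R\setminus[-\omega,\omega]$. It equals
$$
1-\frac1\pi\Big(\arctan\frac{\omega+\xi}\mu+\arctan\frac{\omega-\xi}\mu\Big),
$$
which increases with $|\xi|$. Two facts follow. First, $\operatorname{Re}P$ is the Poisson integral of $\log(\delta_d/M)$. Second, the Poisson integral of any nonnegative even function that is nondecreasing in $|\omega|$ is nondecreasing in $|\xi|$. A tilde denotes the Laplace transform.

### A. Proof of Lemma 3

Let the scalar signal $\Delta=s+w\in\mathcal D_\nu$ vanish on the past. Write $P=P(\mu)$, and set
$$
J=\lfloor P\rfloor+2,\qquad \sigma=\frac\mu J,\qquad \varphi(r)=\operatorname{sinc}^2\frac{\sigma r}{2J},\qquad \psi=1-(1-\varphi)^J,
$$
where $\operatorname{sinc}r=(\sin r)/r$. The window $\psi$ has spectrum in $[-\sigma,\sigma]$. From $0\le\psi\le J\varphi$ and $1-\varphi\le(\sigma r/(2J))^2$, we obtain
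$$
\|\psi\|_1\le\frac{2\pi J^3}\mu,\qquad \int_0^\infty e^{-\mu r}(1-\psi)\,dr\le\frac{(2J)!}{\mu(2J^2)^{2J}}\le\frac{e^{-P}}\mu. \tag{13}
$$

The Favard–Akhiezer–Krein theorem [23, Ch. V] states that a bounded function with $\|s^{(j)}\|_\infty\le\delta_j$ is within $\frac\pi2\delta_ja^{-j}$, uniformly, of a bounded function with spectrum in $[-a,a]$. For $0<a<|\omega|-\sigma$, that approximant integrates to zero against $\psi(r)e^{-i\omega r}$. Letting $a\uparrow|\omega|-\sigma$, and using the magnitude bound when $|\omega|\le\sigma$, gives
$$
|\widetilde{\psi\Delta}(i\omega)|\le3\|\psi\|_1\,M\big((|\omega|-\sigma)_+\big).
$$

Since $\psi\Delta$ is integrable and vanishes on the past, its transform is bounded and analytic in the right half-plane and continuous up to the boundary. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values [12, Ch. III].

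The Poisson integral of $\log\big(\delta_d/M((|\omega|-\sigma)_+)\big)$ on the line $\operatorname{Re}z=\mu$ is smallest at $z=\mu$. There it equals
$$
\frac2\pi\int_0^\infty\log\frac{\delta_d}{M(\omega)}\,\frac{\mu\,d\omega}{\mu^2+(\omega+\sigma)^2}\ \ge\ e^{-\sigma/\mu}P\ \ge\ P-1,
$$
where we used $\partial_\omega\log(\mu^2+\omega^2)\le1/\mu$. Together with (13) and $|\Delta|\le2\delta_d$, this yields
$$
|\tilde\Delta(\mu+i\xi)|\le C\delta_dJ^3\mu^{-1}e^{-P}\qquad\text{for all }\xi. \tag{14}
$$

Let $D(r)=\int_0^r\Delta$ and $\varrho=e^{-P}/\mu$. Laplace inversion on $z=\mu+i\xi$ gives
$$
\frac1\varrho\int_\tau^{\tau+\varrho}D(r)\,dr=\frac1{2\pi}\int\tilde\Delta(z)e^{z\tau}\frac{e^{z\varrho}-1}{\varrho z^2}\,d\xi .
$$
The last fraction has modulus at most $e\min\{1/|z|,\,2/(\varrho|z|^2)\}$, whose integral is at most $e(6+2P)$. The left side differs from $D(\tau)$ by at most $2\delta_d\varrho$. Inserting (14) proves the lemma. ∎

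### B. Proof of Lemma 4

Take $b\ge21$ and define
$$
\Psi(z)=P(z)+b\log(1+Sz),\qquad \tilde D(z)=\delta_dS^2e^{-\Psi(z)}.
$$
Because $\operatorname{Re}P\ge0$, we have $|\tilde D(z)|\le\delta_dS^2|1+Sz|^{-b}$. By the Paley–Wiener theorem, $\tilde D$ is the transform of a $C^1$ function $D$ that vanishes on the past. This function is real by conjugate symmetry. For almost every $\omega$,
$$
|\tilde D(i\omega)|=S^2M(\omega)(1+S^2\omega^2)^{-b/2}. \tag{15}
$$

*Membership.* A real signal $\Delta$ belongs to $\mathcal D_\nu$ if
$$
\frac1{2\pi}\int\frac{\|\tilde\Delta(i\omega)\|}{M(\omega)}\,d\omega\le1. \tag{16}
$$
Indeed, assign the frequencies with $W\ge\nu$ to $s$ and the others to $w$. On the first set $|\omega|^jM\le\delta_j$, and on the second $M=\nu$. For $\Delta=\dot D$, the left side of (16) equals $1/(\pi(b-2))<1$.

The transform of $e^{i\kappa r}D(\theta r)$ at $i\omega$ is $\theta^{-1}\tilde D(i(\omega-\kappa)/\theta)$. If $|\kappa|\le(1-\theta)\omega_0$, then $M((\omega-\kappa)/\theta)\le M(\omega)$. For $|\omega|\le\omega_0$ this holds because $M(\omega)=\delta_d$, and otherwise because $|\omega-\kappa|/\theta\ge|\omega|$. By (15), the integral in (16) for the derivative of $a(r)D(\theta r)$ is thus bounded independently of $\nu$. This proves (a).

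*The saddle point.* The function $\Psi$ has the form (5), with $d\rho$ increased by $bS^2\omega\,d\omega/(1+S^2\omega^2)$. Its derivative decreases from a value of at least $bS$ to zero. For $\tau\in(0,S]$, choose $\mu$ with $\Psi'(\mu)=\tau$. Since
$$
\frac{bS}{1+S\mu}\le\tau\le\frac{\ell+b}\mu,
$$
we have $(b-1)/S\le\mu\le(\ell+b)/\tau$. Put $\sigma^2=-\Psi''(\mu)$ and $R=\mu\sigma$. The logarithmic term and the representation (5) give, respectively,
$$
R^2\ge\frac b4,\qquad \sigma^2\le\frac{2\tau}\mu\le\frac{2S^2}{b-1}\le\frac{S^2}{\pi^2}. \tag{17}
$$
With $q(y)=\Psi(\mu+iy/\sigma)-\Psi(\mu)-i\tau y/\sigma$, Laplace inversion reads
$$
D(r)=\frac{\delta_dS^2}{2\pi\sigma}e^{\mu r-\Psi(\mu)}\int e^{i(r-\tau)y/\sigma}e^{-q(y)}\,dy. \tag{18}
$$

*Uniform Gaussian approximation.* The function $-\Psi''(z)$ is a positive mixture of the functions $z(z+i\omega)^{-2}(z-i\omega)^{-2}$. Moving $z$ from $\mu$ to $\mu+iy/\sigma$ multiplies each of them by five factors $(1+\zeta)^{\pm1}$, each with $|\zeta|\le|y|/R$. Hence
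$$
q(0)=q'(0)=0,\qquad |q''(y)-1|\le(1-|y|/R)^{-5}-1\quad(|y|<R). \tag{19}
$$
In particular, $\operatorname{Re}q(y)\ge y^2/4$ for $|y|\le R/16$.

For $|y|\ge R/16$, monotonicity of the Poisson integral gives $\operatorname{Re}q\ge R^2/1024$. The logarithmic term alone gives $\operatorname{Re}q\ge\frac b2\log(1+y^2/(4R^2))$. Averaging these two bounds yields
$$
\int_{|y|\ge R/16}|e^{-q(y)}|\,dy\le2\pi R\,e^{-R^2/2048}.
$$
With (19), this shows that $e^{-q}\to e^{-y^2/2}$ in $L^1$ as $R\to\infty$, uniformly in all other parameters. Since $2<\sqrt{2\pi}<3$ and $R^2\ge b/4$, there is an absolute $b_0$ such that, for $b\ge b_0$,
$$
\int|e^{-q}|\,dy\le3,\qquad \int e^{-q}\,dy\ge2 .
$$
The second integral is real by conjugate symmetry. Substitution into (18) gives
$$
|D(r)|\le\tfrac32e^{-\mu(\tau-r)}D(\tau),\qquad D(\tau)\ge\frac{\delta_dS^2}{\pi\sigma}e^{\mu\tau-\Psi(\mu)}.
$$
The bounds on $\mu$ and (17) prove (b) and (c). ∎
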